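# The Price of Adaptive Exploration in Model-Based MDP Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Planners for simulator-defined MDPs choose their samples adaptively and then solve the empirical model. The sharpest analyses of the second step assume that the sample sizes were fixed in advance. This paper determines what happens when they are not. Let an MDP have $S$ states and effective horizon $H=1/(1-\gamma)$, and let an arbitrary heuristic sample every state-action pair at least $N$ times. We show that the worst-case loss of the empirically optimal policy is, up to logarithmic factors,

$$\min\Big\{H,\ \sqrt{H^3/N}\,\Big(1+\min\big\{Hm,\ \sqrt{HS/N}\big\}\Big)\Big\},$$

where $m$ is an averaged Good-Turing missing mass. Additional samples can therefore make the policy worse by a factor of $H$, although its value estimate remains accurate. Without a minimum sample size, we show that a missing-mass term suffices for a sound termination rule, and that no planner serving every heuristic can avoid such a term in its loss.

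**Keywords:** MDP planning, adaptive sampling, certainty equivalence, Good-Turing estimate, sample complexity

## 1. Introduction

When each simulator call is expensive, as in ecosystem management, it is natural to let earlier calls decide where later ones go. The DDV algorithm of Taleghan et al. (2015) does this in a modular way. A heuristic picks the next state-action pair, and a separate rule decides when to stop and which policy to return. The heuristic can be replaced freely because the rule rests on confidence regions for entire transition distributions. Each region intersects an $L_1$ ball, whose radius grows like $\sqrt S$, with a Good-Turing bound on the probability of unobserved successors.

Later work suggests that both ingredients are unnecessary. If every pair is sampled exactly $N$ times, the optimal policy of the empirical model loses only $\tilde O(\sqrt{H^3/N})$, even when almost all successors are unobserved (Agarwal et al., 2020; Li et al., 2020; Zurek and Chen, 2025). Those proofs use independence between the estimates at different pairs, which an exploration heuristic destroys.

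We ask how much of DDV's caution is needed if the heuristic is to remain arbitrary. We obtain four results.

1. Additional samples can do serious harm. With $H^3$ samples at every pair, the empirically optimal policy loses $\tilde O(1)$. On some MDPs, a second round of sampling at the states that the first round did not reach raises the loss to $\Omega(H)$, a constant fraction of the range of values (Theorem 11).

2. We determine the largest possible harm, as a joint function of the horizon, the number of states, and the missing mass (Theorems 10 and 11). In particular, the number of samples per pair that makes this policy $\varepsilon$-optimal under every heuristic is
$$\tilde\Theta\left(\frac{H^3}{\varepsilon^2}+\min\left\{\frac{H^2\sqrt S}{\varepsilon},\ \frac{H^5}{\varepsilon^2}\right\}\right).\tag{1}$$

3. The $L_1$ ball can be removed from the termination rule. A Hoeffding term and an observable missing-mass term suffice for every heuristic (Theorem 5).

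4. The missing-mass term in the resulting loss bound is necessary for every planner that must work with all heuristics (Theorem 6).

Section 2 fixes notation, Section 3 describes the MDP behind the first result, and Section 4 discusses earlier work. Section 5 contains the theorems and their proofs, and Section 6 lists what remains open.

## 2. Definitions

An MDP has $S$ states, at most $A$ actions per state, a start state $s_0$, deterministic rewards $R\in[0,1]$, and discount factor $\gamma\in[1/2,1)$. For a pair $x=(s,a)$, the successor distribution is $P_x$. The mean and variance of a function $h$ under $P_x$ are $P_xh$ and $\mathrm{Var}_x(h)$, and $\|h\|$ is the maximum norm. The symbol $\lesssim$ hides absolute constants.

Policies are stationary and deterministic. Once a policy $\pi$ is fixed, we regard a function of pairs as a function of states by setting $a=\pi(s)$. The occupancy measure $\mu(s)=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s)$ has total mass $H$, and we write $\mu[h]=\sum_s\mu(s)h(s)$. It satisfies

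$$\mu[h-\gamma Ph]=h(s_0).\tag{2}$$

Let $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. By (2), the *loss* $V^*(s_0)-V^\pi(s_0)$ equals $\mu[\mathrm{gap}]$.

We give each pair $x$ an independent infinite list of i.i.d. draws from $P_x$, and each simulator call reads the next entry. The empirical distribution of the first $n$ entries is $\hat P_x^n$. A *heuristic* is any rule for choosing calls. It produces counts $n_x$ and an empirical model with rows $\hat P_x=\hat P_x^{n_x}$. Our upper bounds hold for all counts simultaneously, so the heuristic may even know the MDP and the lists.

**Definition 1** *A heuristic has* floor $N$ *if it ends with $n_x\ge N$ for every $x$. A* certainty-equivalent policy *is a policy that is optimal at every state of the empirical model. The optimal value function of that model is $\hat V$.*

**Definition 2** *The* discovery rate *of $x$ at sample size $n$ is*
$$m_x(n)=\sum_{s'}\min\{P_x(s'),1/n\}.$$
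*The* observed discovery rate *$\hat m_x$ is the number of distinct successors seen from $x$, divided by $n_x$. We set $\hat m_x=1$ if $n_x=0$. Given a floor $N$, we write $m=\max_x m_x(N)$.*

For a fixed count $n$, the expectation of $\hat m_x$ is the expected missing mass (Good, 1953) averaged over the $n$ calls. It lies between $(1-1/e)\,m_x(n)$ and $m_x(n)$. Also, $1/n\le m_x(n)\le1$.

## 3. An MDP in Which More Samples Hurt

The *hub MDP* has a start state called the hub, $K$ states called sites, and two absorbing states, Good and Bad, with rewards 1 and 0. Its other parameters are a probability $k$ and a cost $c$. The actions are as follows.

- At the hub, *wait* earns $1/2$ and stays at the hub.
- At the hub, *search* earns $1/2-c$. It moves to a uniformly random site with probability $k$, and otherwise stays.
- At a site, *return* earns $1/2$ and moves to the hub.
- At a site, *gamble* earns $1/2$. It moves to Good and to Bad with probability $1/(2H)$ each, and otherwise stays.

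Waiting and gambling are both worth $H/2$, so searching is a mistake. We call a value minus $H/2$ an *excess*. If $n$ calls to a gamble yield Good $G$ times and Bad $B$ times, its excess in the empirical model is

$$z=\frac{\gamma H(G-B)/2}{n/H+\gamma(G+B)}.\tag{3}$$

The heuristic TOP-UP first samples every pair $N$ times. It then finds the states, other than $s_0$, that never appeared as the successor of a different state, and raises their counts to $rN$. Here $r=\lceil C\ln(4H)\rceil$ for an absolute constant $C$. The heuristic looks at neither rewards nor values.

The intuition, made precise in Theorem 11, is as follows. Some gambles look favorable by chance, so the empirical model recommends searching for one. With equal counts this is nearly harmless. Such gambles are as common among unobserved sites as among observed ones, so the real search ends about as quickly as predicted. TOP-UP corrects the estimates only at the unobserved sites. The empirical model never visits those sites and still predicts a short search. The real process visits almost nothing else, and it keeps paying the search cost.

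## 4. Previous Work on Planning from an Empirical Model

Fiechter (1994) introduced PAC planning from a start state. Even-Dar et al. (2006) gave termination rules that do not depend on the exploration policy. Strehl and Littman (2008) used $L_1$ confidence regions, and Taleghan et al. (2015) added the Good-Turing constraint. Later adaptive planners include those of Zanette et al. (2019) and Al Marjani and Proutiere (2021).

For fixed counts, Azar et al. (2013) proved the rate $\sqrt{H^3/N}$ for values, and for policies when $\varepsilon\lesssim\sqrt{H/S}$. Agarwal et al. (2020) removed the dependence on $S$ by making one state absorbing, which decouples its samples from the value function. Li et al. (2020) and Zurek and Chen (2025) reached the full range of $\varepsilon$. For unequal but non-adaptive counts, pessimistic planners have guarantees with no missing-mass term (Rashidinejad et al., 2021; Li et al., 2024).

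Three familiar arguments survive adaptive counts. Transcribed to our setting, and ignoring logarithms, they bound the loss as follows.

| Argument | Loss beyond $\sqrt{H^3/N}$ |
|---|---|
| Greedy policy bound (Singh and Yee, 1994) | $\sqrt{H^5/N}$ |
| $L_1$ bound on the second-order error (Azar et al., 2013) | $H^{5/2}\sqrt S/N$ |
| Entrywise Bernstein bound (Azar et al., 2017; Dann et al., 2019; Ménard et al., 2021) | $H^2S/N$ |
| This paper, with a matching lower bound | $\min\{m\sqrt{H^5/N},\ H^2\sqrt S/N\}$ |

Zhang et al. (2024) avoid the second-order term for a particular online algorithm that refreshes its model only when a count doubles. Madhow et al. (2023) study policy evaluation from adaptively collected data. We know of no earlier proof that adaptivity changes the rate of certainty equivalence.

Our proofs borrow several ideas. Lemmas 7 and 8 are versions of the total-variance argument of Azar et al. (2013). Theorem 5 refines the known second-order corrections (see also Zhang et al., 2021) by replacing the support size with the discovery rate. Lemma 9 combines the absorbing-state method, which Shi et al. (2023) applied to robust MDPs, with a union bound shared among many pairs, as in Zhang et al. (2024). The new step is to apply these tools to a lower envelope over all possible counts, pinned at the $\sqrt S$ most visited states.

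## 5. Planning under Arbitrary Exploration

We first collect deviation bounds that no heuristic can invalidate. We then treat heuristics without a floor, and finally certainty equivalence with a floor.

### 5.1 Deviation Bounds for All Counts

Fix $N\ge1$ and $\delta\in(0,1)$, and put $L=\ln(100S^2AHN/\delta)$. Let $\mathcal P_x$ be the closure of $\{\hat P_x^n:n\ge N\}$, and define

$$\mathrm{dev}_x(h)=\max_{q\in\mathcal P_x}|(q-P_x)h|.$$

Sample means form a reverse martingale. By Doob's inequality, a Chernoff bound at sample size $N$ therefore holds for the supremum over $n\ge N$. For a fixed function $h$, Bernstein's inequality gives

$$\mathbb P\Big(\mathrm{dev}_x(h)>\sqrt{2t\,\mathrm{Var}_x(h)/N}+2t\|h\|/N\Big)\le2e^{-t}.\tag{4}$$

**Lemma 3** *With probability at least $1-\delta/2$, the following hold for every $x$ and every $q\in\mathcal P_x$.*

*(a) $|(q-P_x)V^*|\lesssim\sqrt{(L/N)\min\{\mathrm{Var}_x(V^*),\mathrm{Var}_q(V^*)\}}+HL/N$.*

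*(b) For every $h$ and every $\kappa\ge16L\,m_x(N)$, $\ |(q-P_x)h|\le\sqrt{\kappa\,\mathrm{Var}_x(h)}+\kappa\|h\|$.*

*(c) For every $h\ge0$, $\ (q-P_x)h\le9\sqrt{(SL/N)\,P_xh^2}+5\|h\|L/N$.*

**Proof** Write $p=P_x$. Call a successor *heavy* if $p(s')\ge L/N$, and *light* otherwise. A light successor is *tiny* if $p(s')<L/(NS)$, and *middle* otherwise. Let $g=(V^*-pV^*)^2$, and let $\chi$ equal $1/p$ on middle successors and 0 elsewhere.

Apply (4) with $t=L$ to $V^*$, $g$, $\chi$, and the indicators of each state, of the light set, and of the tiny set. The total failure probability is at most $2SA(S+5)e^{-L}\le\delta/2$.

(a) We may assume $L\le N$. The bound with $v=\mathrm{Var}_x(V^*)$ is (4). Since $\mathrm{Var}_x(g)\le H^2v$, we also have $qg\ge v/2-3H^2L/N$. Moreover $qg=\mathrm{Var}_q(V^*)+((q-p)V^*)^2$, and the last term is $O(H^2L/N)$. Hence $v\lesssim\mathrm{Var}_q(V^*)+H^2L/N$, which gives the other bound.

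(b) Put $\lambda=L\,m_x(N)\ge L/N$. There are at most $\lambda N/L$ heavy successors, and each satisfies $|q-p|\le4\sqrt{pL/N}$. By Cauchy-Schwarz, they contribute at most $4\sqrt{\lambda\mathrm{Var}_x(h)}$ to $|(q-p)(h-ph)|$. The light set has mass at most $\lambda$ under $p$ and at most $5\lambda$ under $q$. It contributes at most $12\lambda\|h\|$.

(c) In the same way, heavy successors contribute at most $4\sqrt{(SL/N)\,ph^2}$. The tiny set has mass at most $L/N$ under $p$, and hence at most $5L/N$ under $q$. Each middle successor has $q(s')\le5L/N$. Since $p\chi\le S$ and $\|\chi\|\le NS/L$, (4) gives $q\chi\le5S$. Therefore

$$\sum_{\rm middle}qh\le\Big(\sum_{\rm middle}q^2/p\Big)^{1/2}(ph^2)^{1/2}\le5\sqrt{(SL/N)\,ph^2}.\qquad\blacksquare$$

The next lemma turns a Bellman inequality in the empirical model into one in the true model.

**Lemma 4** *Let $f$ take values in $[0,w]$, and suppose that $|(q-p)f|\le\sqrt{\kappa\mathrm{Var}_p(f)}+\kappa w$. Put $\phi(t)=2t-t^2/(2w)$ and $\psi(t)=t+t^2/(2w)$. Let $y\in[0,w]$ and $a,e\ge0$.*

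*(a) If $y\ge a-e+2w\kappa+\gamma qf$, then $\phi(y)\ge a-2e+\gamma\,p\phi(f)$.*

*(b) If $y\le e-2w\kappa+\gamma qf$, then $\psi(y)\le2e+\gamma\,p\psi(f)$.*

**Proof** Let $v=\mathrm{Var}_p(f)$ and $t_\pm=pf\pm v/(4w)$. Both numbers lie in $[0,w]$, because $v\le pf\,(w-pf)$. The hypothesis implies $|(q-p)f|\le v/(4w)+2w\kappa$. On $[0,w]$, both $\phi$ and $\psi$ have slopes between 1 and 2.

In (a) we have $y\ge a-e+\gamma t_-$, so $\phi(y)\ge a-2e+\phi(\gamma t_-)$. Concavity gives $\phi(\gamma t_-)\ge\gamma\phi(t_-)$, and $\phi(t_-)\ge\phi(pf)-v/(2w)=p\phi(f)$.

In (b) we have $y\le e+\gamma t_+$, so convexity gives $\psi(y)\le2e+\gamma\psi(t_+)$. Finally, $\psi(t_+)\le\psi(pf)+v/(2w)=p\psi(f)$. ■

### 5.2 Termination without the $L_1$ Ball

In this subsection there is no floor, and pairs may be left unsampled. Let $L_n=\ln(400S^2AHn^3/\delta)$, and define

$$\mathrm{pen}_x=H\min\Big\{1,\ \sqrt{L_{n_x}/n_x}+512L_{n_x}^2\hat m_x\Big\},$$

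with $\mathrm{pen}_x=H$ if $n_x=0$. Let $V_{lower}$ and $V_{upper}$ solve

$$V_{lower}(s)=\max_a\max\{0,\ R(x)-\mathrm{pen}_x+\gamma\hat P_xV_{lower}\},$$
$$V_{upper}(s)=\max_a\min\{H,\ R(x)+\mathrm{pen}_x+\gamma\hat P_xV_{upper}\},$$

where $x=(s,a)$. When $\mathrm{pen}_x=H$, the inner expressions equal 0 and $H$, so no data are needed. Let $\pi_{lower}$ attain the first maximum, and let $\mu^*$ be the occupancy measure of any optimal policy.

**Theorem 5** *With probability at least $1-\delta$, for every heuristic and at all times, $V_{lower}\le V^*\le V_{upper}$ and*

$$V^*(s_0)-V^{\pi_{lower}}(s_0)\le\min\Big\{2\big(V_{upper}(s_0)-V_{lower}(s_0)\big),\ \ 8\mu^*[\mathrm{pen}]\Big\}.$$

**Proof** For each $n\ge1$, apply Lemma 3(b) with $N=n$ and confidence parameter $\delta/(4n^2)$. Apply Hoeffding's inequality to obtain $|(\hat P_x^n-P_x)V^*|\le H\sqrt{L_n/n}$.

The number of distinct successors in $n$ calls is a sum of negatively associated indicators. If its mean is $E$, it is below $E/2$ with probability at most $e^{-E/8}$ (Dubhashi and Ranjan, 1998). It is also at least 1. Hence $m_x(n)\le16L_n\hat m_x$ at count $n$, except with probability $e^{-L_n}$.

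Summed over $x$ and $n$, these failure probabilities are below $\delta$. On the remaining event, Lemma 3(b) holds with $\kappa_x=256L_{n_x}^2\hat m_x$. Whenever $\mathrm{pen}_x<H$, we also have

$$\mathrm{pen}_x\ge|(\hat P_x-P_x)V^*|+2H\kappa_x.$$

Thus the lower backup does not increase $V^*$, and the upper backup does not decrease it. Monotonicity gives $V_{lower}\le V^*\le V_{upper}$.

Put $f=V^*-V_{lower}$ and $w=H$. Let $g=V^*-V^{\pi_{lower}}$, so that $g=\mathrm{gap}+\gamma Pg$ along $\pi_{lower}$. Where $V_{lower}=0$, we have $g\le f\le\phi(f)$. At every other state, $f\ge\mathrm{gap}+2H\kappa+\gamma\hat Pf$, and Lemma 4(a) gives

$$g-\phi(f)\le\gamma P(g-\phi(f)).$$

So $g-\phi(f)$ cannot have a positive maximum, and $g\le\phi(f)\le2f$. This proves the first bound.

Along an optimal policy, $f\le2\,\mathrm{pen}-2H\kappa+\gamma\hat Pf$ wherever $\mathrm{pen}<H$. Lemma 4(b) gives $\psi(f)\le4\,\mathrm{pen}+\gamma P\psi(f)$, which is trivially true where $\mathrm{pen}=H$. By (2), $f(s_0)\le\psi(f(s_0))\le4\mu^*[\mathrm{pen}]$. ■

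A planner may therefore stop as soon as the interval at $s_0$ has width $\varepsilon/2$.

#### 5.2.1 NECESSITY OF THE DISCOVERY TERM

Up to logarithms, the second bound in Theorem 5 is the sum of

$$E_{\rm noise}=H\mu^*\big[1/\sqrt{\max\{n_x,1\}}\,\big]\qquad\text{and}\qquad E_{\rm disc}=H\mu^*[\hat m_x].$$

We now show that no improved planner can remove the second term. Here a *planner* is any randomized map from the ordered record of calls and outcomes to a policy.

**Theorem 6** *Let $0<k\le1/H$, let $J\ge2$ be an integer, and let $N\ge5J^2/k^2$. For every planner there are an MDP with $O(JkN)$ states, an optimal policy, and a deterministic two-round heuristic such that, with probability at least $1/5$,*

$$\text{loss}\ge H^2k/16,\qquad E_{\rm noise}\le2H^2k/J,\qquad E_{\rm disc}\le4H^2k.$$

**Proof** We choose the MDP and the heuristic at random. Averaging then yields a fixed choice.

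Let $M=\lceil2kN\rceil$. Order $2JM$ sites uniformly at random, and let $U$ be the first half. The start state has two actions, each of which stays put with probability $1-k$. Otherwise one action $a^*$, chosen by a fair coin, moves to a uniform site in $U$, and the other moves to a uniform site outside $U$. At each site, an independent fair coin decides which of two actions leads to Good and which leads to Bad. These two states are absorbing. Good has reward 1, and all other rewards are 0.

The heuristic makes $N$ calls to each action at the start state, at Good, and at Bad. If either start action reaches a site more than $M$ times, it stops. By Chebyshev's inequality this has probability at most $2/(kN)\le1/20$. Otherwise it takes the first $JM-M$ sites of $U$ that were *not* observed, and makes $N$ calls to each of their actions.

The record is independent of $a^*$. Indeed, $U$ and its complement have the same distribution, so the first round does not depend on $a^*$. Given that round and $a^*$, symmetry makes the second-round sites a uniformly random list of distinct unobserved sites, of a fixed length. Their outcomes are fair coins.

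The planner therefore chooses the start action other than $a^*$ with probability $1/2$. It has no data on the actions at sites outside $U$. So with conditional probability at least $1/2$, it errs on at least half of those sites. Its loss is then at least

$$\frac{V^*(s_0)}2=\frac{\gamma^2kH}{2(1-\gamma+\gamma k)}\ge\frac{H^2k}{16}.$$

Now consider the optimal policy that uses $a^*$, and suppose that the heuristic did not stop early. The sites have total occupancy at most $kH$, of which a fraction $1/J$ is unsampled. Every other pair this policy visits has $n_x=N$ and $\hat m_x\le(M+1)/N\le3k$. Hence $E_{\rm noise}\le H^2/\sqrt N+H^2k/J$ and $E_{\rm disc}\le3H^2k+H^2k/J$. All three conclusions hold with probability at least $1/4-1/20$. ■

### 5.3 Certainty Equivalence with a Floor

The preceding example depends on unsampled pairs. We now suppose that the heuristic has floor $N$, and we write

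$$\eta=HL/N,\qquad b=H\sqrt\eta=\sqrt{H^3L/N}.$$

We first check that adaptivity does not harm the values.

**Lemma 7** *In any MDP and for any policy, if $\|h\|\le w$ and $d=h-\gamma Ph$, then*
$$\mu[\mathrm{Var}(h)]\le4w\big(w+2\min\{\mu[d_+],\mu[d_-]\}\big),$$
*where $d_+$ and $d_-$ are the positive and negative parts of $d$.*

**Proof** Applying (2) to $h^2$ gives $\gamma\mu[\mathrm{Var}(h)]\le\mu[h^2-(\gamma Ph)^2]\le2w\mu[|d|]$. Applying it to $h$ gives $|\mu[d_+]-\mu[d_-]|\le w$. Now use $\gamma\ge1/2$. ■

**Lemma 8** *Suppose that $\eta\le1$ and that the event of Lemma 3 holds. Then $\mu[\mathrm{dev}(V^*)]\lesssim b$ for every policy. Moreover, for any rows $q_x\in\mathcal P_x$, the optimal value function $V_q$ of the MDP with those rows satisfies $\|V_q-V^*\|\lesssim b$.*

**Proof** Since $V^*\ge\gamma PV^*$ along every policy, Lemma 7 gives $\mu[\mathrm{Var}(V^*)]\le4H^2$. The first claim follows from Lemma 3(a) and Cauchy-Schwarz.

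For the second claim, fix a policy $\pi$ and any start state. Let $\mu_q$ be the occupancy measure under $q$. Put $\xi=\gamma(q-P)V^*$ and $Z=\mu_q[|\xi|]$. Since $V^*-\gamma qV^*\ge-|\xi|$, Lemma 7 gives $\mu_q[\mathrm{Var}_q(V^*)]\le4H(H+2Z)$. Lemma 3(a) then yields $Z\lesssim\sqrt{\eta H(H+Z)}+H\eta$, so $Z\lesssim b$.

By (2), $V_q^\pi-V^*=\mu_q[\xi-\mathrm{gap}]$ at the start state. This is at most $O(b)$ for every $\pi$, and at least $-O(b)$ for a truly optimal $\pi$. ■

#### 5.3.1 A LOWER ENVELOPE OVER ALL COUNTS

Through its choice of counts, a heuristic can make $\hat V$ depend on one pair's samples in many different ways. We therefore compare $\hat V$ with a function in which the counts have been minimized out.

For a set of states $D$ and a vector $u\in[0,2H]^D$, let $W^{D,u}$ solve

$$W(s)=\begin{cases}u(s),&s\in D,\\[2pt] \max_a\big\{R(s,a)+\gamma\min_{q\in\mathcal P_{s,a}}qW\big\},&s\notin D.\end{cases}\tag{5}$$

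The right side is a monotone contraction. Its fixed point takes values in $[0,2H]$, is 1-Lipschitz in $u$, and depends only on the lists of states outside $D$. If $E\supseteq D$, then $W^{D,u}=W^{E,u'}$, where $u'$ is the restriction of $W^{D,u}$ to $E$.

The next lemma says that the cost of choosing $(D,u)$ after seeing the data is shared among all states.

**Lemma 9** *With probability at least $1-\delta/2$, the following holds for all $D$ and $u$, all policies, and all weights $\nu\ge0$ on the states. If $h=W^{D,u}-V^*$, then*

$$\nu[\mathrm{dev}(h)]\le\sqrt{\tau\,\nu[\mathrm{Var}(h)]}+\tau\|h\|+\frac{6\|\nu\|_1}N,\qquad\text{where}\quad\tau=\frac{4L}N\big(\|\nu\|_1+|D|\max_s\nu(s)\big).$$

**Proof** Fix a set $E$ of $j\ge1$ states, one action at each of them, and a vector $u'\in[0,2H]^E$ whose entries are multiples of $1/N$. Condition on the lists outside $E$. This fixes $h'=W^{E,u'}-V^*$.

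For $s\in E$, let $t'_s$ be the least $t\ge0$ for which $\mathrm{dev}_s(h')$ is at most the threshold in (4). Then $t'_s\le N$. The $t'_s$ are conditionally independent, and (4) gives $\mathbb Ee^{t'_s/2}\le3$. Hence

$$\mathbb P\Big(\sum_{s\in E}t'_s>2jL\Big)\le(3e^{-L})^j.$$

There are at most $(3SAHN)^j$ choices of size $j$. The total failure probability is at most $\sum_{j\ge1}(\delta/10)^j\le\delta/2$. Assume that no failure occurs.

Given $h$ and a policy, let $t_s$ be the least $t\ge0$ such that

$$\mathrm{dev}_s(h)\le\sqrt{2t\,\mathrm{Var}_s(h)/N}+2t\|h\|/N+6/N.$$

For any $E\supseteq D$, round the restriction of $W^{D,u}$ to $E$ down to the grid. The resulting $h'$ is within $1/N$ of $h$. Since $t'_s\le N$, the term $6/N$ absorbs the rounding, so $t_s\le t'_s$. Thus $\sum_{s\in E}(t_s-2L)\le0$.

Taking $E=D\cup\{s:t_s>2L\}$ gives $\sum_s(t_s-2L)_+\le2L|D|$. It follows that $2\nu[t]/N\le\tau$, and Cauchy-Schwarz completes the proof. ■

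#### 5.3.2 THE UPPER BOUND

**Theorem 10** *With probability at least $1-\delta$, for every heuristic with floor $N$ and every start state, every certainty-equivalent policy satisfies*

$$\text{loss}\lesssim\sqrt{\frac{H^3L}N}\left(1+\min\left\{HLm,\ \sqrt{\frac{HSL}N}\right\}\right).$$

**Proof** Assume the events of Lemmas 3 and 9. The loss is at most $H$, so we may assume $\eta\le1$. All rows and occupancies below refer to the given certainty-equivalent policy, and $\mu$ is its occupancy measure in the *true* MDP.

*The bound in terms of $m$.* By Lemma 8, there is $w=O(b)$ such that $g=V^*-\hat V+w/2$ takes values in $[0,w]$. The two Bellman equations give $g\ge\mathrm{gap}-\mathrm{dev}(V^*)+\gamma\hat Pg$. Apply Lemma 4(a) with $\kappa=16Lm$, $a=\mathrm{gap}$, and $e=\mathrm{dev}(V^*)+2w\kappa$. By (2) and Lemma 8,

$$\mu[\mathrm{gap}]\le2w+2\mu[e]\lesssim b(1+HLm).$$

*The bound in terms of $S$.* We must show that the loss is $O(b+b\sqrt{S\eta})$. Since $b\sqrt{S\eta}=H\eta\sqrt S$, we may assume that

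$$\eta\sqrt S\le1.\tag{6}$$

*Step 1: splitting the error.* Let $D=\{s:\mu(s)>H/\sqrt S\}$, so that $|D|\le\sqrt S$. Let $\mu_{in}$ and $\mu_{out}$ be the restrictions of $\mu$ to $D$ and to its complement. Let $W=W^{D,u}$, where $u$ is the restriction of $\hat V$ to $D$. Put

$$f=\hat V-V^*=f_1+f_2,\qquad f_1=W-V^*,\qquad f_2=\hat V-W.$$

Let $W^\emptyset$ be the solution of (5) with no pinned states. Monotonicity gives $W^\emptyset\le W\le\hat V$. The function $W^\emptyset$ is the optimal value function for the rows that attain its minima, so Lemma 8 applies to it as well as to $\hat V$. Hence $f$, $f_1$, and $f_2$ have norm $O(b)$. Moreover $f_2\ge0$, and $f_2=0$ on $D$. Define

$$X=b+\mu[\mathrm{dev}(f_1)]+\mu\big[((\hat P-P)f_2)_+\big],\qquad Y=b+\mu_{out}[\mathrm{dev}(f_1)+\mathrm{dev}(f_2)].$$

*Step 2: Bellman inequalities.* We have

$$f-\gamma Pf=-\mathrm{gap}+\gamma(\hat P-P)(V^*+f_1+f_2).$$

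By (2) and Lemmas 7 and 8,

$$\text{loss}\lesssim X,\qquad\mu[\mathrm{Var}(f)]\lesssim bX.\tag{7}$$

Outside $D$, equation (5) gives $f_2\le\gamma\hat P\hat V-\gamma\min_qqW$, and therefore

$$f_2-\gamma Pf_2\le\mathrm{dev}(f_2)+2\,\mathrm{dev}(f_1)+2\,\mathrm{dev}(V^*).$$

On $D$, we have $f_2-\gamma Pf_2=-\gamma Pf_2\le0$. Sum these relations against $\mu$, use (2) with $f_2(s_0)\ge0$, and apply Lemma 7. This gives

$$\mu_{in}[Pf_2]\lesssim Y,\qquad\mu[\mathrm{Var}(f_2)]\lesssim bY,\qquad\mu[\mathrm{Var}(f_1)]\lesssim b(X+Y).\tag{8}$$

The last bound uses $f_1=f-f_2$ and (7).

*Step 3: deviations.* We apply Lemma 9 three times, noting that $H/N\le b$. For $f_1$ with $\nu=\mu$, (6) gives $\tau\le8$. For $f_1$ with $\nu=\mu_{out}$, every weight is at most $H/\sqrt S$, so $\tau\le8\eta$. The function $f_2$ has the required form if we pin all $S$ states to $V^*+f_2$, and with $\nu=\mu_{out}$ this gives $\tau\le8$. Using (8), we obtain

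$$\mu[\mathrm{dev}(f_1)]\lesssim b+\sqrt{b(X+Y)},\tag{9}$$

$$Y\lesssim b+\sqrt{\eta b(X+Y)}+\sqrt{bY}.\tag{10}$$

It remains to control $f_2$ on the rows of $D$. Since $f_2\ge0$ and $f_2^2\lesssim bf_2$, Lemma 3(c), Cauchy-Schwarz, and the first bound in (8) give

$$\mu_{in}\big[((\hat P-P)f_2)_+\big]\lesssim b+\sqrt{S\eta\,bY}.\tag{11}$$

*Step 4: solving the inequalities.* Since $b\le Y$, (9) and (11) give $X\lesssim\sqrt{bX}+Y+\sqrt{S\eta\,bY}$. Hence

$$X\lesssim Y+\sqrt{S\eta\,bY}.$$

By (6), this implies $\eta X\lesssim Y$. Then (10) reads $Y\lesssim b+\sqrt{bY}$, so $Y\lesssim b$. Consequently $X\lesssim b+b\sqrt{S\eta}$, and (7) finishes the proof. ■

#### 5.3.3 A MATCHING LOWER BOUND

**Theorem 11** *There is an absolute constant $C_0$ with the following property. Let $N\ge C_0H$, $S\ge3$, and $\bar m\in[3/N,1]$. There is an MDP with at most $S$ states, two actions, and $m\le\bar m$ such that, under TOP-UP and with probability at least $1/16$, every certainty-equivalent policy satisfies*

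$$\text{loss}\gtrsim\min\left\{H,\ \sqrt{\frac{H^3}N}\left(1+\min\left\{H\bar m,\ \sqrt{\frac{HS}N}\right\}\right)\right\}.$$

**Proof** Put $\ell=N/H$, $\ b_0=H/\sqrt\ell$, and

$$\rho=\min\big\{H\bar m/2,\ \sqrt{S/(2\ell)},\ \sqrt\ell\big\}.$$

It suffices to obtain loss $\Omega(b_0\max\{1,\rho\})$.

Call a gamble *lucky* if its first $N$ outcomes satisfy $G-B\ge\sqrt\ell/2$ and $G+B\le2\ell$. By (3), its excess at count $N$ is then at least $b_0/24$. The variable $G-B$ is symmetric, with second moment $\ell$ and fourth moment at most $4\ell^2$. The Paley-Zygmund inequality gives the first condition with probability at least $9/128$. The second fails with probability at most $1/\ell$. So a gamble is lucky with probability at least $1/16$.

*Case 1: $\rho<1$.* Use only Good, Bad, and a start state offering *wait* and *gamble*. Reduce the gamble's reward by $c=b_0/(48H)$. Here $m\le3/N$. If the gamble is lucky, its empirical excess is at least $b_0/24-cH>0$, so it is chosen. Its true loss is $c/(1-\gamma^2)\ge b_0/96$.

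*Case 2: $\rho\ge1$.* Use the hub MDP with

$$k=\rho/H,\qquad K=\lceil\rho^2\ell\rceil,\qquad c=\theta kb_0,\qquad\theta=2^{-14}.$$

Then $c\le\theta$, the number of states is $K+3\le S$, and $m\le k+3/N\le\bar m$.

We first identify a good event. For large $C_0$, Chebyshev's inequality shows that the following all hold with probability at least $3/4$:

- At least $K/32$ sites have lucky gambles.
- At most $2\rho\ell$ of the $N$ calls to *search* reach a site.
- At least $\rho\ell/64$ of those calls reach a lucky site.

The third statement uses the independence of the hub's list from the sites' lists.

Call a site *noisy* if (3), computed from its first $rN$ outcomes, is at least $\theta b_0/4$. This requires $G-B\ge\theta r\sqrt\ell/2$. By Bernstein's inequality, it has probability at most $e^{-\theta^2r/12}$, which is at most $1/(4H)$ if the constant in TOP-UP is $12/\theta^2$. By Markov's inequality, at most $K/H$ sites are noisy with probability at least $3/4$. Assume both events, which together have probability at least $1/2$.

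Next we determine the policy. Let $y\ge0$ be the optimal empirical excess at the hub. The optimal empirical excess at site $i$ is $\max\{z_i,\gamma y\}$. Observed sites keep count $N$, so *search* reaches a site with $z_i\ge b_0/24$ with empirical probability at least $k/64$. If $y\le b_0/48$, the Bellman inequality for *search* gives

$$y\ge-c+\gamma^2y+\gamma\,\frac k{64}\,\frac{b_0}{48}\ge\gamma^2y+\theta kb_0.$$

Since $1-\gamma^2\le2/H$, this implies $y\ge\theta b_0/2$. The same conclusion is immediate if $y>b_0/48$.

Because $y>0$, the policy searches. Because $\gamma y\ge\theta b_0/4$, it returns from every site that is neither observed nor noisy. The fraction $\alpha$ of sites at which it gambles therefore satisfies

$$\alpha\le2\rho\ell/K+1/H\le3/\rho.$$

Finally, the true occupancy $T$ of the hub solves $T=1+\gamma(1-k)T+\gamma^2k(1-\alpha)T$. Hence $1/T\le1/H+k(1/H+\alpha)\le5/H$. Gambles have true excess zero, so the loss is $cT\ge\theta\rho b_0/5$. ■

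#### 5.3.4 DISCUSSION

Taking $\bar m=1$ and solving for $N$ gives (1) for $\delta<1/16$ and $\varepsilon$ below a small constant times $H$. Up to logarithms, there are three regimes:

- When $N\ge HS$, adaptivity costs nothing.
- When $S/H\le N\le HS$, it can multiply the loss by $\sqrt{HS/N}$.
- When $N\le S/H$, it can multiply the loss by $H$.

In each case the loss is capped at $H$. By Lemma 8, the value estimate has error $O(b)$ throughout, so an accurate value gives no warning of a poor policy.

The discovery rate does provide a safety check. If $m\lesssim1-\gamma$, Theorem 10 recovers the fixed-count rate up to logarithms, for any number of states and any heuristic. This threshold does not depend on $\varepsilon$. As in the proof of Theorem 5, it can be verified up to a logarithm by counting the distinct successors in the first $N$ calls.

The two lower bounds have different scopes. A planner could escape Theorem 11 by discarding every sample after the $N$th, and with them the benefit of exploring. Theorem 6 shows that without a floor no treatment of the data works for all heuristics. Neither theorem rules out a planner that is designed together with its own heuristic.

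## 6. Summary and Conclusions

We have asked what it costs to let the exploration heuristic of a model-based planner be arbitrary. Of the two ingredients in DDV's confidence region, the $L_1$ ball can be dropped, provided that the missing mass is replaced by the discovery rate. The discovery term is necessary in general. For certainty equivalence with at least $N$ samples per pair, adaptivity multiplies the worst-case loss by $1+\min\{Hm,\sqrt{HS/N}\}$, up to logarithms. A two-round heuristic that never looks at a reward attains this factor.

Our bounds are worst-case, and their constants have not been tuned for practical use. Three questions remain: (a) the exact logarithmic factors; (b) whether the envelope of Section 5.3.1 improves the second-order terms of online algorithms that update their model after every step; and (c) how large the effect is in ecological simulators, where exponentially many possible successors can keep discovery rates high.
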